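# Gradient Temporal Difference Learning Without a Saddle Point: Exact Convergence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lim, Park and Choi derived the off-policy algorithms GTD3, GTD4 and GTD5 from saddle-point problems. Their convergence theorems assume a nonsingular projected Bellman equation, independent samples, square-summable step-sizes and a constant regularization weight. We (a) remove all four restrictions without changing the algorithms, and (b) find the necessary and sufficient step-size condition when the equation has no solution. For GTD3 with step-sizes $k^{-\mu}$, the condition on every such problem is $\mu>2/3$, so the Robbins–Monro conditions are not enough. We also identify the limit, determine the almost-sure rate of GTD3, and find the critical exponents for singular solvable problems.

**Index Terms:** Reinforcement learning, temporal-difference learning, primal-dual dynamics, singular systems, convergence

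## I. Introduction

Gradient temporal-difference (GTD) methods [1] evaluate a policy from off-policy data using linear features. Lee, Lim, Park and Choi [2] treated the projected Bellman equation $A\theta=b$ as the constraint of a quadratic program and obtained three further methods, GTD3, GTD4 and GTD5. For nonsingular $A$, they proved that GTD3 converges to the solution and that GTD4 with a constant weight converges to a biased one. Their experiments use a diminishing weight, which their theorems do not cover, and they leave convergence rates open.

Off-policy, $A$ can be singular and the equation can be unsolvable. The unregularized Lagrangian then has no saddle point, and its multiplier escapes to infinity. The sampling noise in the primal update is proportional to the multiplier, so it also grows without bound. This paper determines when the primal iterate converges nevertheless. Its contributions are the following.

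1. **Exact condition.** One series condition on the schedule gives convergence on every finite problem, with independent or Markov samples. If it fails, the iterates almost surely fail to converge on *every* unsolvable problem. GTD4 also needs a scalar sequence $\omega_k$ to converge, and this requirement cannot be dropped (Theorem 1).

2. **Identification of the limit.** The limit is a deterministic minimum-norm least-squares solution. With a slowly diminishing weight, GTD4 finds an exact minimizer of the mean-square projected Bellman error (MSPBE) on every problem.

3. **Solvable problems.** Under the step-size rule of [2], solvability can replace nonsingularity. For larger steps the sampling model matters: the critical exponent of GTD3 is $1/3$ for independent samples and $1/2$ along a trajectory (Theorem 2).

4. **Rate.** We find the exact almost-sure order of the error of GTD3 on unsolvable problems. A single schedule gives $k^{-1/2}$, up to logarithms, on all problems (Theorem 3).

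The closest earlier results are as follows. Na and Lee [3] allow singular $A$ by adding a slack variable with a fixed penalty $c$. With independent samples and square-summable steps, their method converges to a point with an $O(1/c)$ bias. Yu [4] treats Markov data without assuming solvability, primarily for constrained algorithms of GTD2 and TDC type. The ODE method of [5] handles Markov data but needs an asymptotically stable mean field. Wang and Bertsekas [6] stabilize iterations for consistent singular systems using convergent matrix estimates. For inconsistent constraints and exact data, Malitsky [7] showed that the primal-dual hybrid gradient method minimizes the objective over the least-squares solutions. Our limit for GTD3 is the one his result suggests. Randomized coordinate versions [8], [9] still have exact access to the constraint matrix. To our knowledge, no exact convergence condition was known when that matrix is sampled and the constraints are inconsistent.

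Several tools in the proofs are classical. These are noise conditions on time windows and their necessity [10], [11], step-sizes of order $o(1/\log k)$ [12], the Poisson equation [13], and normalization by a running maximum [14].

## II. Preliminaries

### A. Markov decision process

Consider finite state and action spaces, a discount factor $\gamma\in(0,1)$, a target policy $\pi$ and a behavior policy $\beta$. A sample is $Z_k=(s_k,a_k,s_k')$, where $a_k\sim\beta(\cdot|s_k)$ and $s_k'\sim P(\cdot|s_k,a_k)$. Its reward is $r_k=r(Z_k)$, and its importance ratio is $\rho_k=\pi(a_k|s_k)/\beta(a_k|s_k)$.

**Assumption 1.** We have $\beta(a|s)>0$ whenever $\pi(a|s)>0$, and one of the following holds.

- *Independent sampling:* the samples are i.i.d., with $s_k\sim d$ and $d(s)>0$ for all $s$.
- *Markov sampling:* $s_{k+1}=s_k'$, and the state chain is irreducible with stationary distribution $d$.

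Let $\Phi\ne0$ be the feature matrix, with rows $\phi(s)^T$. Put $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$ and
$$
A_k=\phi_k(\phi_k-\gamma\rho_k\phi_k')^T,\qquad C_k=\phi_k\phi_k^T,\qquad b_k=\rho_kr_k\phi_k. \tag{1}
$$
Their stationary means are $A$, $C$ and $b$. We call the problem *solvable* if $b\in\operatorname{range}A$.

We take $\Phi$ to have full column rank $q$, so that $C\succ0$ and $\mathrm{MSPBE}(\theta)=\frac12\|b-A\theta\|_{C^{-1}}^2$. This loses no generality. In the algorithms below, the components in the span of the feature vectors evolve autonomously, and the remaining component of $\theta_k$ never changes.

### B. Basic tools

We write $|\cdot|$ for the Euclidean or operator norm. Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_{k-1}$, together with $s_0$ in the Markov case. Summation by parts gives
$$
\Big|\sum_{k=i}^jX_kw_k\Big|\le\Big(\max_k|w_k|+\sum_{k=i}^{j-1}|w_{k+1}-w_k|\Big)\max_{i\le l\le j}\Big|\sum_{k=i}^lX_k\Big|. \tag{2}
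$$
For nonnegative monotone scalars $w_k$, the first factor is at most $2\max_k w_k$.

Every function $F$ of a sample, with stationary mean $\bar F$, can be written as
$$
F(Z_k)-\bar F=\xi(Z_k)+\hat F(s_k)-\hat F(s_k'),\qquad \mathbb E[\xi(Z_k)\mid\mathcal F_k]=0, \tag{3}
$$
where $\xi$ and $\hat F$ are bounded and depend linearly on $F$. For independent sampling, $\hat F=0$. For Markov sampling, $\hat F$ solves $(I-P^\beta)\hat F=\mathbb E[F\mid s=\cdot\,]-\bar F$, and the last two terms of (3) telescope.

We also use three martingale facts [15], [16].

- **(M1)** A real martingale starting at zero, with increments bounded by constants $c_k$, satisfies $\mathbb P(\max_{j\le n}|S_j|\ge x)\le2\exp(-x^2/(2\sum_{k\le n}c_k^2))$.
- **(M2)** For adapted events, almost surely, infinitely many occur if and only if their one-step conditional probabilities have an infinite sum.
- **(M3)** A martingale with bounded increments almost surely does not tend to $-\infty$.

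## III. Review of GTD3, GTD4 and GTD5

The three methods share the following form.

> **Algorithm 1.** Choose $(\theta_0,\lambda_0)$. For $k=0,1,\dots$, observe $Z_k$ and set
> $$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k(A_k^T\lambda_k-C_k\theta_k),\\ \lambda_{k+1}&=\lambda_k+\alpha_k(b_k-A_k\theta_k-\sigma_kW_k\lambda_k).\end{aligned}\tag{4}$$
> GTD3 uses $\sigma_k=0$ and, by convention, $W_k=I$. GTD4 uses $W_k=C_k$. GTD5 uses $W_k=I$.

Let $W\in\{I,C\}$ be the mean of $W_k$. We follow the algorithm listings of [2], which put the weight in the multiplier update. The Lagrangians displayed there put it on the primal term instead.

**Lemma 1** ([2, Theorems 1 and 2]). *Let the samples be independent, $A$ nonsingular, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then GTD3, and GTD4 with $\sigma_k\equiv\sigma$, converge almost surely to*
$$
\hat\theta_\sigma=(A^TW^{-1}A+\sigma C)^{-1}A^TW^{-1}b, \tag{5}
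$$
*with $\sigma=0$ for GTD3.*

The limit in [3] is (5) with $W=C$ and $\sigma=1/c$. We work with the following schedules.

**Assumption 2.** The sequences $\alpha_k>0$ and $\sigma_k\ge0$ are deterministic and nonincreasing, $\sum\alpha_k=\infty$, and $\alpha_k\log k\to0$.

This includes all nonincreasing Robbins–Monro steps and all powers $k^{-\mu}$ with $0<\mu\le1$. Assumptions 1 and 2 are in force from now on. When the limiting mean field is stable, nothing else is needed.

**Proposition 1.** *Let $\sigma=\lim\sigma_k$. If $A$ is nonsingular or $\sigma>0$, then $\theta_k\to\hat\theta_\sigma$ almost surely.*

The proof is in Appendix A. In the remaining sections, $\sigma_k\to0$ and $A$ is arbitrary.

## IV. Convergence Without a Saddle Point

The Lagrangian of GTD3 is $\frac12\theta^TC\theta+\lambda^T(b-A\theta)$. It has a saddle point only if the problem is solvable. We therefore describe the limit by a problem that always has a solution.

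**Problem 1.** For $\omega\in[0,1]$, put $W_\omega=(1-\omega)I+\omega W$ and solve
$$
\min_\theta\ \theta^TC\theta\qquad\text{s.t.}\qquad \theta\in\arg\min_{\vartheta}\|b-A\vartheta\|_{W_\omega^{-1}}.
$$

Write $\mathcal N=\ker A^T$.

**Proposition 2.** *Problem 1 has a unique solution $\theta^\omega$. The vector $v^\omega=W_\omega^{-1}(b-A\theta^\omega)$ lies in $\mathcal N$, and $C\theta^\omega=A^Tx^\omega$ for a unique $x^\omega\in\operatorname{range}A$.*

*Proof.* The feasible set is given by $A^TW_\omega^{-1}(b-A\theta)=0$ and is a translate of $\ker A$. The strictly convex objective has a unique minimizer on it, characterized by $C\theta\perp\ker A$. Finally, $A^T$ maps $\operatorname{range}A$ bijectively onto $(\ker A)^\perp$. ∎

For GTD4, $\theta^1$ is the MSPBE minimizer whose value function has the least $d$-weighted norm. For GTD3 and GTD5, $W_\omega=I$ for all $\omega$, and we set $\omega=0$.

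The mean dynamics are stable once the component of $\lambda$ in $\mathcal N$ is removed.

**Proposition 3.** *The operator $H(\theta,x)=(A^Tx-C\theta,\,-A\theta)$ on $\mathbb R^q\times\operatorname{range}A$ is Hurwitz.*

*Proof.* An eigenvector with eigenvalue $\zeta$ satisfies $\operatorname{Re}\zeta\,(|\theta|^2+|x|^2)=-\theta^*C\theta$. If $\theta=0$, then $A^Tx=0$, so $x=0$. Hence $\theta\ne0$ and $\operatorname{Re}\zeta<0$. ∎

The component in $\mathcal N$ grows on a scale set by the schedule. Define
$$
t_k=\sum_{j<k}\alpha_j,\qquad \ell_0=0,\qquad \ell_{k+1}=\frac{\ell_k+\alpha_k}{1+\alpha_k\sigma_k},\qquad \omega_k=\sigma_k\ell_{k+1}. \tag{6}
$$
Induction gives $0\le\omega_k\le1$, and
$$
\ell_{k+1}-\ell_k=\alpha_k(1-\omega_k). \tag{7}
$$
Thus $\ell_k$ is nondecreasing and $\ell_k\le t_k$, with equality for GTD3. Also $\ell_k\to\infty$, since otherwise $\omega_k\to0$ and (7) gives a contradiction.

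The decisive condition is
$$
\sum_{k\ge1}\alpha_k\exp\Big(-\frac{\varepsilon}{\alpha_k\ell_k^2}\Big)<\infty\qquad\text{for every }\varepsilon>0. \tag{8}
$$

**Theorem 1.** *Consider Algorithm 1 with $\sigma_k\to0$ and any initial point.*

1. *Suppose (8) holds. For GTD4, suppose also that $\omega_k\to\omega$. Then, on every problem, almost surely*
$$\theta_k\to\theta^\omega,\qquad\lambda_k/\ell_k\to v^\omega.$$
2. *If (8) fails, then on every unsolvable problem $\theta_k$ almost surely does not converge.*
3. *Consider GTD4 on an unsolvable problem with $\dim\mathcal N=1$ and $C\mathcal N\ne\mathcal N$. If $\omega_k$ has no limit, then $\theta_k$ almost surely does not converge.*

The proof is in Appendix B. Section VII gives a problem of the kind required in part 3. The hypotheses of part 1 are therefore necessary and sufficient for convergence on all problems.

**Remark 1.** Part 2 assumes no lower bound on the noise. Discounting forces the required nondegeneracy in every direction, even along a trajectory (Lemma 6).

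To make (8) explicit, consider the *power schedules*
$$
\alpha_k=c_\alpha(k+k_1)^{-\mu},\qquad \sigma_k=c_\sigma(k+k_2)^{-\nu},\qquad h=\min\{\nu,1-\mu\}, \tag{9}
$$
with positive constants, $0<\mu\le1$ and $\nu>0$. GTD3 is included as $\nu=\infty$.

**Corollary 1.** *Fix any unsolvable problem.*

1. *GTD3 converges almost surely if and only if $\alpha_kt_k^2\log t_k\to0$.*
2. *With (9), each algorithm converges almost surely if and only if $\mu>2h$. The limit of GTD4 is $\theta^\omega$, where*
$$
\omega=\begin{cases}1,&\mu+\nu<1,\\ c_\alpha c_\sigma/(c_\alpha c_\sigma+\nu),&\mu+\nu=1,\\ 0,&\mu+\nu>1.\end{cases} \tag{10}
$$

*Proof.* If $\alpha_kt_k^2\log t_k\to0$, the terms of (8) are eventually at most $\alpha_kt_k^{-2}$, which is summable. Conversely, the indices $j$ with $t_k/2\le t_j\le t_k$ contribute at least $(t_k/3)\exp(-4\varepsilon/(\alpha_kt_k^2))$ for large $k$. Under (8) this tends to zero, so eventually $\alpha_kt_k^2\log t_k\le4\varepsilon$.

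For part 2 with $\nu<\infty$, put $e_k=1-\sigma_k/\sigma_{k-1}\sim\nu/k$. By (6), $\omega_k$ is a convex combination of $\omega_{k-1}$ and $\alpha_k\sigma_k/(\alpha_k\sigma_k+e_k)$. The weight of the second point is $(\alpha_k\sigma_k+e_k)/(1+\alpha_k\sigma_k)$, which is not summable. Hence $\omega_k$ tends to the value in (10).

If this value is positive, then $\ell_k\asymp1/\sigma_k$. If it is zero, or if $\nu=\infty$, then $\ell_k\sim t_k$. Thus $\alpha_k\ell_k^2\asymp k^{2h-\mu}$, with an extra factor $\log^2k$ when $\mu=1$. So (8) holds exactly when $\mu>2h$. ∎

In particular, GTD4 with $0<\nu<\min\{\mu/2,1-\mu\}$ converges to the minimum-norm MSPBE minimizer on every problem. The bias in (5) is removed.

## V. Solvable Problems

On a solvable problem, $v^\omega=0$, and $\theta^\omega=\theta^*$ is the solution of $A\theta=b$ that minimizes $\theta^TC\theta$. The multiplier no longer has a first-order drift to infinity, so larger steps are possible. To show how much larger, we use a version of the two-state example of Tsitsiklis and Van Roy [17].

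**Example 1.** The states are $1$ and $2$, with $\phi(s)=s$ and $\gamma=5/6$. An action $(i,\epsilon)\in\{1,2\}\times\{\pm1\}$ moves to state $i$ and pays $r_0+\epsilon$. The behavior policy and $d$ are uniform. The target policy is uniform on the two actions with $i=2$. Then
$$
A_k=s_k\big(s_k-\tfrac{10}3\mathbf 1\{s_k'=2\}\big),\qquad A=0,\qquad C=\tfrac52,\qquad b=\tfrac32r_0.
$$
The problem is solvable exactly when $r_0=0$.

**Theorem 2.** *Consider Algorithm 1 with $\sigma_k\to0$.*

1. *If $\sum\alpha_k^2<\infty$, then $\theta_k\to\theta^*$ almost surely on every solvable problem.*
2. *With (9), the same conclusion holds if $\mu>h/2$ under independent sampling, or if $\mu>h$ under Markov sampling.*
3. *With (9), on Example 1 with $r_0=0$, $\theta_k$ almost surely does not converge if $\mu\le h/2$ under independent sampling, or if $\mu<h$ under Markov sampling.*

The proof is in Appendix C.

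**Remark 2.** Under independent sampling, Proposition 1 and Theorem 2(1) hold for all positive steps with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, monotone or not. The window noise in Appendix A then vanishes by martingale convergence. The only other use of monotone steps in those two proofs concerns the telescoping part of (3), which is absent. Our results therefore contain Lemma 1 in full.

## VI. Convergence Rate of GTD3

The quantity in Corollary 1(1) also gives the size of the error.

**Theorem 3.** *Put $\delta_k=t_k\sqrt{\alpha_k\log t_k}$. Suppose $\delta_k\to0$ and $\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0$. Then GTD3 satisfies, almost surely,*
$$
\limsup_{k\to\infty}\frac{|\theta_k-\theta^0|}{\delta_k}<\infty.
$$
*On every unsolvable problem, this upper limit is almost surely positive.*

The proof is in Appendix D.

**Remark 3.** For power steps with $2/3<\mu<1$, the order is $k^{1-3\mu/2}\sqrt{\log k}$. For $\alpha_k=\log(k+3)/(k+3)$, it is $k^{-1/2}(\log k)^{5/2}(\log\log k)^{1/2}$. The latter schedule uses no information about rank, solvability or mixing. The constant in the bound depends on the problem.

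## VII. Comparative Analysis

The table lists the ranges of convergence for power schedules. Lemma 1 covers the first row, for independent samples, constant weights and $\mu>1/2$.

| Projected Bellman equation | Sampling | GTD4 and GTD5 | GTD3 |
|---|---|---|---|
| Nonsingular | Either | $\mu>0$ | $\mu>0$ |
| Solvable | Independent | $\mu>h/2$ | $\mu>1/3$ |
| Solvable | Markov | $\mu>h$ | $\mu>1/2$ |
| Unsolvable | Either | $\mu>2h$ | $\mu>2/3$ |

The last row is exact for each individual problem. The middle rows are exact over their classes, except that the Markov boundary $\mu=h$ is not decided here. Since $h\le\nu$, a sufficiently slow decay of the weight makes any exponent $\mu\in(0,1]$ admissible. This gives a precise form to the stabilizing effect of regularization suggested in [2].

The schedule can also change the limit. Take Example 1 with $r_0=1$, and add to the state a fair sign $\chi$ that is redrawn independently at each transition. With features $(s,s+\chi)$,
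$$
A=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad C=\frac12\begin{pmatrix}5&5\\5&7\end{pmatrix},\qquad b=\frac32\begin{pmatrix}1\\1\end{pmatrix}.
$$
This problem satisfies the hypotheses of Theorem 1(3). Solving Problem 1 for GTD4 gives
$$
\theta^\omega=\frac{3(1-\omega)}{2+3\omega}\begin{pmatrix}-1\\1\end{pmatrix}.
$$
The experimental schedule of [2], $\alpha_k=5/(k+5)$ and $\sigma_k=100/(k+100)$, converges on every problem by Theorem 1. It has $\omega=0$, so here its limit is $(-3/2,3/2)$. A schedule with $(\mu,\nu)=(3/4,1/5)$ instead reaches the MSPBE minimizer $(0,0)$.

## VIII. Conclusion

GTD3, GTD4 and GTD5 can converge even when the unregularized Lagrangian has no saddle point. Among the schedules of Assumption 2, we characterized those that converge on all problems and identified their limits. We also obtained the critical exponents for solvable problems and the almost-sure rate of GTD3. The Markov boundary $\mu=h$ and the extension to eligibility traces remain open.

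## References

[1] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora, "Fast gradient-descent methods for temporal-difference learning with linear function approximation," *ICML*, 2009.

[2] D. Lee, H.-D. Lim, J. Park and O. Choi, "New versions of gradient temporal difference learning," arXiv:2109.04033.

[3] H. Na and D. Lee, "R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes," arXiv:2601.20599.

[4] H. Yu, "On convergence of some gradient-based temporal-differences algorithms for off-policy learning," arXiv:1712.09652.

[5] S. Liu, S. Chen and S. Zhang, "The ODE method for stochastic approximation and reinforcement learning with Markovian noise," arXiv:2401.07844.

[6] M. Wang and D. P. Bertsekas, "Stabilization of stochastic iterative methods for singular and nearly singular linear systems," *Math. Oper. Res.*, vol. 39, 2014.

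[7] Y. Malitsky, "The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems," arXiv:1706.02602.

[8] D. R. Luke and Y. Malitsky, "Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints," arXiv:1801.04782.

[9] M. Staudigl and P. Jacquot, "Random block coordinate methods for inconsistent convex optimisation problems," arXiv:2212.12045.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[11] I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Adv. Appl. Probab.*, vol. 28, 1996.

[12] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[13] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

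[14] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, 1994.

[15] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

[16] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[17] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

## Appendix A. Window Estimates and Proof of Proposition 1

Let $n_0=0$ and $n_{m+1}=\min\{n:t_n\ge t_{n_m}+1\}$. Window $m$ is $I_m=\{n_m,\dots,n_{m+1}-1\}$, and its length is $\tau_m=\sum_{k\in I_m}\alpha_k$. For any sequence, write $X_{[m]}=X_{n_m}$. Then
$$\tau_m\to1,\qquad t_{[m]}\sim m,\qquad\alpha_{[m]}\log m\to0.$$

Estimates are for large $m$ and are uniform within a window. The constants $K,c>0$ are deterministic and may change from line to line. The constant $K'$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on the sample path.

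When $\sigma_k\to0$, (7) gives $\ell_{[m+1]}/\ell_{[m]}\to1$. On $I_m$ we have $\alpha_{[m+1]}\ell_{[m]}^2\le\alpha_k\ell_k^2\le\alpha_{[m]}\ell_{[m+1]}^2$. Hence (8) is equivalent to
$$
\sum_{m\ge1}\exp\big(-\varepsilon/(\alpha_{[m]}\ell_{[m]}^2)\big)<\infty\qquad\text{for every }\varepsilon>0. \tag{11}
$$

Define the window noise
$$
\eta_m=\max_{j\in I_m}\Big|\sum_{k=n_m}^j\alpha_k\,[A_k-A,\ C_k-C,\ b_k-b]\Big|.
$$

**Lemma 2.** *Almost surely, $\eta_m=O(\sqrt{\alpha_{[m]}\log m})$, so $\eta_m\to0$. Under (11), also $\ell_{[m]}\eta_m\to0$.*

*Proof.* Apply (3) entrywise. By (2), the telescoping part contributes at most $K\alpha_{[m]}$. Since $\sum_{I_m}\alpha_k^2\le\tau_m\alpha_{[m]}$, (M1) gives
$$
\mathbb P(\eta_m>K\alpha_{[m]}+x)\le K\exp(-cx^2/\alpha_{[m]}).
$$
Apply the Borel–Cantelli lemma, first with $x$ a large multiple of $\sqrt{\alpha_{[m]}\log m}$ and then with $x=\varepsilon/\ell_{[m]}$. In the second case, $\alpha_{[m]}\ell_{[m]}\to0$ by (11). ∎

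Put $z=(\theta,\lambda)$ and $M(\sigma)=\begin{pmatrix}-C&A^T\\-A&-\sigma W\end{pmatrix}$.

**Lemma 3.** *For $n_m\le j\le n_{m+1}$, we have $|z_j|\le K(1+|z_{[m]}|)$ and*
$$
z_j=z_{[m]}+\sum_{k=n_m}^{j-1}\alpha_k\big(M(\sigma_k)z_k+(0,b)\big)+O\big(\eta_m(1+|z_{[m]}|)\big). \tag{12}
$$

*Proof.* We have $|z_{k+1}-z_k|\le K\alpha_k(1+|z_k|)$. By Gronwall's inequality and the monotonicity of $\sigma_k$, both $z_k$ and $\sigma_k\lambda_k$ have maximum and total variation at most $K(1+|z_{[m]}|)$ on the window. Apply (2) to each centered term of (4). ∎

**Lemma 4.** *Let $H$ be any Hurwitz operator. Suppose that for $n_m\le j\le n_{m+1}$,*
$$
u_j=u_{[m]}+\sum_{k=n_m}^{j-1}\alpha_kHu_k+e_{m,j},\qquad |e_{m,j}|\le o(1)|u_{[m]}|+d_m.
$$
*Then there are a norm $|\cdot|_*$ and $\kappa<1$ such that, for large $m$,*
$$
|u_{[m+1]}|_*\le\kappa|u_{[m]}|_*+Kd_m,\qquad \max_{j\in I_m}|u_j|\le K(|u_{[m]}|+d_m). \tag{13}
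$$

*Proof.* A quadratic Lyapunov norm satisfies $|I+\alpha H|_*\le1-c\alpha$ for small $\alpha$. The sequence $w_j=u_j-e_{m,j}$ starts at $u_{[m]}$ and obeys $w_{j+1}=(I+\alpha_jH)w_j+\alpha_jHe_{m,j}$. Therefore
$$|u_j|_*\le e^{-c(t_j-t_{[m]})}|u_{[m]}|_*+K\max_i|e_{m,i}|,$$
which gives (13). ∎

*Proof of Proposition 1.* If $\sigma>0$, the symmetric part of $M(\sigma)$ is negative definite. If $\sigma=0$ and $A$ is nonsingular, Proposition 3 applies. In both cases $M(\sigma)$ is Hurwitz. The solution $z^*$ of $M(\sigma)z^*+(0,b)=0$ has first component (5). By Lemma 3, $u=z-z^*$ satisfies Lemma 4 with $d_m=K(\eta_m+\sigma_{[m]}-\sigma)\to0$. ∎

## Appendix B. Proof of Theorem 1

### 1. Splitting the multiplier

Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put $\Pi^\perp=I-\Pi$. The restriction $G$ of $\Pi W$ to $\mathcal N$ is symmetric positive definite. Fix $\omega\in[0,1]$ and set
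$$
y_k=\Pi\lambda_k,\qquad x_k=\Pi^\perp\lambda_k,\qquad u_k=(\theta_k-\theta^\omega,\ x_k-x^\omega).
$$
For $y\in\mathcal N$, we have $M(\sigma)(0,y)=(0,-\sigma Wy)$. Gronwall's inequality, applied in (12) to $z_j-(0,y_{[m]})$, therefore gives
$$
|\lambda_k-y_{[m]}|\le K\big(1+|u_{[m]}|+(\sigma_{[m]}+\eta_m)|y_{[m]}|\big),\qquad k\in I_m. \tag{14}
$$

Proposition 2 gives $\Pi^\perp(b-A\theta^\omega)=\omega\Pi^\perp Wv^\omega$ and $\Pi b=((1-\omega)I+\omega G)v^\omega$. Project (12), and use (14) to replace $\sigma_k\lambda_k$ by $\sigma_ky_{[m]}$. The result is
$$
u_j=u_{[m]}+\sum_{k=n_m}^{j-1}\alpha_k\Big[Hu_k+\big(0,\ \Pi^\perp W(\omega v^\omega-\sigma_ky_{[m]})\big)\Big]+O(E_m), \tag{15}
$$
$$
y_{[m+1]}=y_{[m]}+\sum_{k\in I_m}\alpha_k(\Pi b-\sigma_kGy_{[m]})+O(E_m), \tag{16}
$$
where
$$
E_m=(\sigma_{[m]}+\eta_m)(1+|u_{[m]}|)+(\sigma_{[m]}^2+\eta_m)|y_{[m]}|.
$$

Define
$$
\bar\omega_m=\frac{\ell_{[m]}}{\tau_m}\sum_{k\in I_m}\alpha_k\sigma_k\in[0,1],\qquad \psi_m=\frac{\tau_m}{\ell_{[m+1]}}.
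$$
Then $\psi_m\to0$ and $\sum\psi_m=\infty$. Also, $\omega_k=\sigma_k\ell_{[m]}+o(1)$ on $I_m$.

**Lemma 5.** *Let $G$ be any symmetric positive definite operator, and suppose*
$$\zeta_{m+1}=\zeta_m+\sum_{k\in I_m}\alpha_k(f-\sigma_kG\zeta_m)+e_m.$$
*Then $p_m=\zeta_m/\ell_{[m]}$ satisfies*
$$
p_{m+1}=p_m+\psi_m\big(f-G_mp_m+o(|p_m|)+O(|e_m|)\big), \tag{17}
$$
*where $G_m=(1-\bar\omega_m)I+\bar\omega_mG$ and $cI\preceq G_m\preceq KI$.*

*Proof.* By (7), $\ell_{[m+1]}-\ell_{[m]}=\tau_m(1-\bar\omega_m)+o(1)$. Substitute this into
$$\ell_{[m+1]}(p_{m+1}-p_m)=\zeta_{m+1}-\zeta_m-(\ell_{[m+1]}-\ell_{[m]})p_m.\qquad∎$$

### 2. Proof of part 1

Put $p_m=y_{[m]}/\ell_{[m]}$. Since $\sigma_{[m]}\ell_{[m]}\le1$ and $\ell_{[m]}\eta_m\to0$, we have $E_m=o(1)(1+|u_{[m]}|+|p_m|)$. Lemmas 4 and 5 give
$$
\begin{aligned}
|u_{[m+1]}|_*&\le\kappa|u_{[m]}|_*+K_1(1+|p_m|),\\
|p_{m+1}|&\le(1-c\psi_m)|p_m|+\psi_m\big(|\Pi b|+o(1)(1+|u_{[m]}|+|p_m|)\big).
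\end{aligned}
$$
For $T\ge\max\{1,2|\Pi b|/c\}$, consider the set
$$\{|p|\le T,\ \ |u|_*\le2K_1T/(1-\kappa)\}.$$
The two inequalities show that it is invariant from some index $m_0$ on, and $m_0$ does not depend on $T$. Choose $T$ so that it contains $(p_{m_0},u_{[m_0]})$. Then $p_m$ and $u_k$ are bounded, and $E_m\to0$. So far, convergence of $\omega_k$ has not been used.

For GTD3 and GTD5, $G_m=I$. For GTD4, $\bar\omega_m\to\omega$. In either case $G_mv^\omega\to\Pi b$, so (17) becomes
$$p_{m+1}-v^\omega=(I-\psi_mG_m)(p_m-v^\omega)+o(\psi_m).$$
Hence $p_m\to v^\omega$.

If $W=I$, the forcing term in (15) vanishes, because $v^\omega$ and $y_{[m]}$ lie in $\mathcal N$. For GTD4 it tends to zero, because $\sigma_ky_{[m]}=\sigma_k\ell_{[m]}p_m\to\omega v^\omega$. Lemma 4 now gives $u_k\to0$, and (14) gives $\lambda_k/\ell_k\to v^\omega$. ∎

### 3. A lower bound on the noise

**Lemma 6.** *There are $c_0\in(0,1)$ and an integer $L_0$ with the following property. For every $n$, every $\mathcal F_n$-measurable vector $\lambda$, and all integers $1\le J\le N/L_0$,*
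$$
\mathbb P\Big(\Big|\sum_{k=n}^{n+N-1}A_k^T\lambda\Big|\ge c_0|\lambda|\sqrt{JN}\ \Big|\ \mathcal F_n\Big)\ge c_0^J.
$$

*Proof.* It suffices to treat a fixed unit vector $e$, with constants uniform in $e$, and to bound the sum of
$$F(Z_k)=e^TA_ke=f(s_k)^2-\gamma\rho_kf(s_k)f(s_k'),\qquad f=\Phi e\ne0.$$
Let $V(e)$ be the stationary mean of $\xi^2$ in (3). We claim that $|e^TAe|+V(e)>0$.

Otherwise $F=\hat F(s)-\hat F(s')$ on every transition of positive probability. Each state has an action with $\beta(a|s)>0$ and $\rho\le1$, because $\rho$ has conditional mean one.

Under independent sampling, $\hat F=0$. Such an action at a state maximizing $|f|$ gives $F\ge(1-\gamma)f(s)^2>0$, a contradiction.

Under Markov sampling, select one possible transition from each state. If $f(s)\ne0$, select one with $\rho\le1$. If $f(s)=0$, select the first transition of a shortest path to $\{f\ne0\}$. The selected transitions contain a cycle, and this cycle must meet $\{f\ne0\}$. Each of them satisfies $F\ge f(s)^2-\gamma|f(s)f(s')|$. By Cauchy–Schwarz, the sum of $F$ around the cycle is at least $(1-\gamma)\sum f(s)^2>0$. But $\hat F(s)-\hat F(s')$ sums to zero around a cycle. This proves the claim.

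By continuity and compactness, $|e^TAe|+V(e)\ge2c_1>0$ for all unit $e$. By (3), a sum of $L$ consecutive values of $F$ equals $Le^TAe+S_L+O(1)$, where $S_L$ is a martingale with bounded increments. Conditionally on the past,
$$\mathbb ES_L=0,\qquad |\mathbb ES_L^2-LV(e)|\le K,\qquad\mathbb ES_L^4\le KL^2.$$
The second relation follows by applying (3) to $\xi^2$, and the third follows from (M1).

Choose $\varsigma\in\{\pm1\}$ with $\varsigma e^TAe\ge0$. There are $c_2>0$ and $L_0$ such that, for $L\ge L_0$, $\varsigma$ times the block sum is at least $c_2\sqrt L$ with conditional probability at least $c_2$. If $|e^TAe|\ge c_1$, this follows from Chebyshev's inequality. Otherwise $V(e)\ge c_1$. Hölder's inequality then gives $\mathbb E(\varsigma S_L)_+=\frac12\mathbb E|S_L|\ge c\sqrt L$, and the Paley–Zygmund inequality applies to $(\varsigma S_L)_+$.

Split the $N$ steps into $J$ blocks, each of length at least $\lfloor N/J\rfloor\ge\max\{L_0,N/(2J)\}$. All blocks succeed with probability at least $c_2^J$. In that case the total has modulus at least $c_2\sqrt{JN/2}$. ∎

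### 4. Proof of part 2

Let $\Omega_c$ be the event that $\theta_k$ converges, and call its limit $\theta_\infty$. Call window $m$ *regular* if $\alpha_{[m+1]}\ge\alpha_{[m]}/2$.

**Lemma 7.** *The following statements hold almost surely on $\Omega_c$.*

1. *The sequence $\sigma_k\lambda_k$ is bounded, so $|\lambda_{k+1}-\lambda_k|\le K'\alpha_k$. If the problem is unsolvable, then $\liminf_m|\lambda_{[m]}|/\ell_{[m]}>0$.*
2. *For every $\varepsilon>0$, with the convention $\exp(-\varepsilon/0)=0$,*
$$\sum_{m\text{ regular}}\exp\big(-\varepsilon/(\alpha_{[m]}|\lambda_{[m]}|^2)\big)<\infty.$$

*Proof.* Since $\theta_k$ is bounded, (4) and Gronwall's inequality give $|\lambda_k-\lambda_{[m]}|\le K'(1+\sigma_{[m]}|\lambda_{[m]}|)$ on $I_m$. Using (2), $\eta_m\to0$, $\sigma_k\to0$ and $\theta_k\to\theta_\infty$, we obtain
$$
\lambda_{[m+1]}=\lambda_{[m]}+\sum_{k\in I_m}\alpha_k(f-\sigma_kW\lambda_{[m]})+o(1+\sigma_{[m]}|\lambda_{[m]}|),\qquad f=b-A\theta_\infty.
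$$
Thus $\lambda_{[m]}/\ell_{[m]}$ satisfies (17) with $G=W$ and error $o(1+|p_m|)$. It is therefore bounded, and so is $\sigma_k\lambda_k$.

If the problem is unsolvable, then $f\ne0$. Choose a unit eigenvector $e$ of $W$ with $e^Tf>0$. In this direction, (17) is a scalar recursion with forcing $e^Tf+o(1)$ and damping in $[c,K]$. Its lower limit is positive, which proves statement 1.

For statement 2, fix rational $\varepsilon>0$ and $\tau\in(0,1)$. Put $\varepsilon'=\varepsilon/\log(1/c_0)$ and
$$
N_m=\lfloor\tau/\alpha_{[m]}\rfloor,\qquad J_m=\big\lceil\varepsilon'/(\alpha_{[m]}|\lambda_{[m]}|^2)\big\rceil.
$$
If $J_m>N_m/L_0$, the $m$th term of the series is at most $\exp(-c/\alpha_{[m]})$. These terms are summable because $\alpha_{[m]}\log m\to0$.

For each remaining regular $m$, let $B_m$ be the event of Lemma 6 with $(n,\lambda,N,J)=(n_m,\lambda_{[m]},N_m,J_m)$. The steps involved lie in $I_m$, so $B_m\in\mathcal F_{n_{m+1}}$. Its conditional probability is at least $c_0$ times the $m$th term of the series. On $B_m$,
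$$
\alpha_{[m]}\Big|\sum_{k=n_m}^{n_m+N_m-1}A_k^T\lambda_{[m]}\Big|\ge c_0\sqrt{\varepsilon'\tau/2}. \tag{18}
$$

On the other hand, (4) gives
$$
A_k^T\lambda_{[m]}=\frac{\theta_{k+1}-\theta_k}{\alpha_k}+C_k\theta_k-A_k^T(\lambda_k-\lambda_{[m]}).
$$
On $\Omega_c$, the first term sums to $o(1/\alpha_{[m]})$, by (2) and regularity. The other two terms together are bounded by some $K'$ that does not depend on $\tau$. Hence the left side of (18) is at most $K'\tau+o(1)$.

For a sufficiently small rational $\tau$, only finitely many $B_m$ can therefore occur. Now apply (M2), which holds simultaneously for the countably many pairs $(\varepsilon,\tau)$. ∎

Suppose the problem is unsolvable and $\mathbb P(\Omega_c)>0$. Put $X_m=1/(\alpha_{[m]}\ell_{[m]}^2)$. By Lemma 7, the deterministic series $\sum_{m\text{ regular}}e^{-\varepsilon X_m}$ converges for every $\varepsilon>0$. In particular, $X_m\ge1$ for large regular $m$.

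For large $m$, we have $X_{m+1}\ge X_m/2$, and $X_{m+1}\ge\frac32X_m$ if $m$ is not regular. The run of irregular windows following a large regular $m$ thus contributes at most
$$\sum_{j\ge0}\exp\big(-\varepsilon(3/2)^jX_m/2\big)\le Ke^{-\varepsilon X_m/2},$$
where $K$ depends only on $\varepsilon$. If there are only finitely many regular windows, $X_m$ eventually grows geometrically. In both cases (11), and hence (8), holds. ∎

### 5. Proof of part 3

Suppose $\mathbb P(\Omega_c)>0$. By part 2, (8) holds. Define $u_k$ with $\omega=0$. The first half of the proof of part 1 shows that $u_k$ and $p_m=y_{[m]}/\ell_{[m]}$ are bounded and that $E_m\to0$.

Work on $\Omega_c$. Apply the first row of (15) to an initial segment of length $\tau+o(1)$ of each window. Since $|x_{k+1}-x_k|\le K'\alpha_k$, we get
$$\limsup_m|A^Tx_{[m]}-C\theta_\infty|\le K'\tau\qquad\text{for every }\tau\in(0,1).$$
As $A^T$ is injective on $\operatorname{range}A$, the sequence $x_{[m]}$ converges.

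The second row of (15) now shows that $\Pi^\perp C\,\bar\omega_mp_m$ converges. By hypothesis, $\Pi^\perp C$ is injective on $\mathcal N$, so $\bar\omega_mp_m$ has a limit $w$. Then $G_mp_m=p_m+(G-I)w+o(1)$, and (17) shows that $p_m$ converges. Its limit is nonzero by Lemma 7, since $x_k$ is bounded. Hence $\bar\omega_m$ converges.

Finally, monotonicity of $\sigma_k$ gives $\bar\omega_{m+1}-o(1)\le\omega_k\le\bar\omega_{m-1}+o(1)$ for $k\in I_m$. So $\omega_k$ converges. ∎

## Appendix C. Proof of Theorem 2

### 1. Proof of parts 1 and 2

Here $v^\omega=0$ and $\Pi b=0$. In part 1, put $g_k=1$. In part 2 we may assume $\mu\le1/2$, since otherwise part 1 applies. We then put $g_k=(k+1)^p$, where
$$\max\{0,(h-\mu)/2\}<p<\min\{\mu/2,\nu\}.$$
Such a $p$ exists because $h<2\mu$ and $h\le\nu$. In both parts, $(\sigma_{[m]}+\eta_m)g_{[m]}\to0$.

Define the adapted nondecreasing sequence
$$Y_k=1+\max_{j\le k}\big(|u_j|+|y_j|/g_j\big).$$
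By (15), Lemma 4 applies with $d_m=o(Y_{[m]})$. Dividing (13) by $Y_{[m]}$ and using monotonicity gives
$$
u_k=o(Y_k). \tag{19}
$$
It therefore suffices to prove that $Y_k$ is bounded. We show that $y_k=o(g_kY_k)$ almost surely on $\{Y_k\to\infty\}$. With (19), this gives a contradiction at the times when $Y_k$ increases.

Put $\Gamma_k=\Pi[b_k-b,\ A-A_k,\ W-W_k]$ and $w_k=(1,\theta_k,\sigma_k\lambda_k)$. Then
$$
y_{k+1}=(I-\alpha_k\sigma_kG)y_k-\alpha_k\sigma_k\Pi Wx_k+\alpha_k\Gamma_kw_k,
$$
$$
|w_k|\le KY_k,\qquad |w_{k+1}-w_k|\le K(\alpha_k+\sigma_k-\sigma_{k+1})g_kY_k.
$$

Let $e$ be a unit eigenvector of $G$, with eigenvalue $c_e$. Fix $n$ with $c_e\alpha_n\sigma_n\le1$, and put $D_{j,k}=\prod_{j<i<k}(1-c_e\alpha_i\sigma_i)$. These weights lie in $[0,1]$, are nondecreasing in $j$, and satisfy $\sum_{j=n}^{k-1}c_e\alpha_j\sigma_jD_{j,k}\le1$. By (19), on $\{Y_k\to\infty\}$,
$$
e^Ty_k=o(Y_k)+\sum_{j=n}^{k-1}D_{j,k}\alpha_je^T\Gamma_jw_j. \tag{20}
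$$

In part 2, for every $p'\ge0$,
$$
S_k(p'):=\sum_{j=n}^{k-1}D_{j,k}\alpha_j^2(j+1)^{p'}=O(k^{p'+h-\mu}\log k). \tag{21}
$$
If $h=1-\mu$, this follows from $D_{j,k}\le1$. If $h=\nu<1-\mu$, bound the terms with $j\ge k/2$ using $\sum_j\alpha_j\sigma_jD_{j,k}\le K$. The other terms have $D_{j,k}\le\exp(-ck^{1-\mu-\nu})$ and are negligible.

Now split $\Gamma_j$ in (20) by (3).

*Martingale part.* The variables $\zeta_j=e^T\xi(Z_j)w_j/Y_j$ are bounded martingale differences. By (2), this part is at most
$$2Y_k\max_{n\le i<k}\Big|\sum_{j=n}^iD_{j,k}\alpha_j\zeta_j\Big|.$$
In part 1, a second use of (2) bounds the maximum by $2\sup_{i\ge n}|\sum_{j=n}^i\alpha_j\zeta_j|$. This tends to zero as $n\to\infty$, because $\sum\alpha_j\zeta_j$ converges almost surely. In part 2, (M1), the Borel–Cantelli lemma and (21) bound the maximum by $O(\sqrt{S_k(0)\log k})=o(g_k)$.

*Telescoping part.* This occurs only under Markov sampling. The sequence $j\mapsto D_{j,k}\alpha_j$ has total variation at most $2\alpha_n$. By (2), this part is at most
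$$
KY_k\Big(\alpha_n+\sum_{j=n}^{k-1}D_{j,k}\alpha_j(\alpha_j+\sigma_j-\sigma_{j+1})g_j\Big).
$$
In part 1, the bracket tends to zero as $n\to\infty$, uniformly in $k$. In part 2, $\sigma_j-\sigma_{j+1}=O(\alpha_j)$, so the bracket is $O(1+S_k(p))$. This is $o(g_k)$ because $\mu>h$.

Let $k\to\infty$ and then $n\to\infty$, for each vector $e$ of an eigenbasis. This gives $y_k=o(g_kY_k)$, as required. ∎

### 2. Proof of part 3

We use the following consequence of (M3).

**Lemma 8.** *Let $U_k$ be adapted, and let $R_k$ be the largest value of $|U_{k+1}-U_k|$ over the possible next samples. With probability zero, all three of the following hold: $R_k\to0$; eventually $\mathbb E[U_{k+1}-U_k\mid\mathcal F_k]\ge0$; and $U_k\to-\infty$.*

*Proof.* On that event, the martingale $\sum_k\mathbf 1\{R_k\le1\}(U_{k+1}-\mathbb E[U_{k+1}\mid\mathcal F_k])$ tends to $-\infty$, although its increments are bounded. ∎

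In both cases of part 3, $\mu<1/2$, so all large windows are regular. Lemma 7 then gives
$$
\alpha_k\lambda_k^2\to0\qquad\text{almost surely on }\Omega_c. \tag{22}
$$
We work on this event and put $\Delta_k=b_k-A_k\theta_k-\sigma_kW_k\lambda_k$. The term $b_k$ contains an independent fair sign, and $\mathbb E[b_k^2\mid s_k]=2s_k^2\ge2$.

*Independent sampling, $\mu\le h/2$.* Here $\sigma_k=O(\alpha_k^2)$ and $\mu\le1/3$. By (22), eventually
$$
\mathbb E[\lambda_{k+1}^2-\lambda_k^2\mid\mathcal F_k]\ge2\alpha_k^2-2\alpha_k\sigma_kW\lambda_k^2\ge\alpha_k^2.
$$
Take $U_k=\lambda_k^2-\sum_{j<k}\alpha_j^2$. Its possible increments tend to zero. Moreover, $U_k\to-\infty$, because $\lambda_k^2=o(k^\mu)$ and $\sum_{j<k}\alpha_j^2\ge ck^{1-2\mu}\ge ck^\mu$. Lemma 8 gives $\mathbb P(\Omega_c)=0$.

*Markov sampling, $\mu<h$.* Here $\sigma_k=o(\alpha_k)$, so $\sigma_k\lambda_k\to0$. Let $a(s)=\mathbb E[A_k\mid s_k=s]$. Direct calculation gives
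$$
a(1)=-\tfrac23,\qquad a(2)=\tfrac23,\qquad \mathbb E[a(s_{k+1})A_k\mid s_k]=-\tfrac{10}9s_k.
$$
Also, $\mathbb E[A_k^2\mid s_k]$ equals $29/9$ in state 1 and $104/9$ in state 2. In both states it exceeds $\frac{20}9s_k$.

Set $X_k=\lambda_k^2-2\alpha_ka(s_k)\theta_k\lambda_k$, which equals $\lambda_k^2+o(1)$. The next state is uniform, and $C_k$ and $W_k$ are $\mathcal F_k$-measurable. Therefore
$$
\begin{aligned}
\mathbb E[\lambda_{k+1}^2\mid\mathcal F_k]&=X_k-2\alpha_k\sigma_kW_k\lambda_k^2+\alpha_k^2\,\mathbb E[\Delta_k^2\mid\mathcal F_k],\\
\mathbb E[a(s_{k+1})\theta_{k+1}\lambda_{k+1}\mid\mathcal F_k]&=-\tfrac{10}9s_k\alpha_k(\lambda_k^2-\theta_k^2)+O\big(\alpha_k^2(1+|\lambda_k|)\big),\\
\mathbb E[\Delta_k^2\mid\mathcal F_k]&\ge2+\tfrac{20}9s_k\theta_k^2-o(1).
\end{aligned}
$$
Combining these relations with $\alpha_{k+1}/\alpha_k\to1$, we obtain, eventually,
$$
\mathbb E[X_{k+1}-X_k\mid\mathcal F_k]\ge\alpha_k^2\big(2+\tfrac{20}9\lambda_k^2-o(1+\lambda_k^2)\big)\ge\alpha_k^2(1+\lambda_k^2).
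$$

For every possible next sample, $|X_{k+1}-X_k|\le K'\alpha_k(1+|\lambda_k|)$, which tends to zero. Take an integer $T\ge4K'^2+2$, and put $L_k=\log\max\{1,T+X_k\}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, eventually
$$
\mathbb E[L_{k+1}-L_k\mid\mathcal F_k]\ge\frac{\alpha_k^2(1+\lambda_k^2)}{2(T+X_k)}\ge\frac{\alpha_k^2}{4T}.
$$
By (22), $L_k=O(\log k)$, whereas $\sum_{j<k}\alpha_j^2\ge ck^{1-2\mu}$. Hence $U_k=L_k-\frac1{4T}\sum_{j<k}\alpha_j^2$ tends to $-\infty$. Lemma 8, applied for each integer $T$, gives $\mathbb P(\Omega_c)=0$. ∎

## Appendix D. Proof of Theorem 3

Condition (8) holds by the proof of Corollary 1. Hence $u_k\to0$ and $y_{[m]}/t_{[m]}\to v^0$. Moreover,
$$\log(\alpha_k/\alpha_{k+1})\le\alpha_k(\alpha_{k+1}^{-1}-\alpha_k^{-1})=o(\alpha_k).$$
So $\alpha_k/\alpha_{[m]}\to1$ and $\delta_k/\delta_{[m]}\to1$, uniformly for $n_m\le k\le n_{m+1}$.

The forcing term in (15) vanishes, and Lemma 2 gives $E_m=O(\eta_mt_{[m]})=O(\delta_{[m]})$. Dividing (13) by $\delta_{[m]}$ shows that $u_k=O(\delta_k)$. This is the upper bound.

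Now let the problem be unsolvable, so that $v^0\ne0$. Fix a rational $\tau\in(0,1)$, and put
$$N_m=\lfloor\tau/\alpha_{[m]}\rfloor,\qquad J_m=\lfloor\log m/\log(1/c_0)\rfloor.$$
For large $m$, we have $1\le J_m\le N_m/L_0$ and $c_0^{J_m}\ge1/m$. By Lemma 6 and (M2), almost surely there are infinitely many $m$ with
$$
\alpha_{[m]}\Big|\sum_{k=n_m}^{n_m+N_m-1}A_k^Ty_{[m]}\Big|\ge c\sqrt\tau\,\delta_{[m]}, \tag{23}
$$
where $c>0$ does not depend on $\tau$.

On the other hand, (4) and $A^Tx^0=C\theta^0$ give
$$
\begin{aligned}
\alpha_kA_k^Ty_{[m]}=\theta_{k+1}-\theta_k&-\alpha_k\big[(A_k-A)^T(\lambda_k-y_{[m]})-(C_k-C)\theta^0\big]\\
&-\alpha_k\big[A^T(x_k-x^0)-C_k(\theta_k-\theta^0)\big].
\end{aligned}
$$
Sum this over any initial part of the $N_m$ steps. On the window, $\lambda_k-y_{[m]}$ is bounded and has bounded variation. By (2), the first bracket therefore contributes $O(\eta_m)=o(\delta_{[m]})$. By the upper bound, the second contributes at most $K'\tau\delta_{[m]}$, with $K'$ independent of $\tau$.

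If $\theta_k-\theta^0=o(\delta_k)$, all these partial sums are at most $(K'\tau+o(1))\delta_{[m]}$. Applying (2) with weights $1/\alpha_k$ then bounds the left side of (23) by $4(K'\tau+o(1))\delta_{[m]}$. For small rational $\tau$, this contradicts (23). The upper limit is therefore positive almost surely. ∎
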